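# Bandit Convex Optimization with a Budget of Second Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit convex optimization in non-stationary environments has been studied with one function value per iteration, and with two. We ask how many second queries are actually needed. Suppose two points may be queried in at most $M$ of the $T$ iterations, and the comparator sequence has path-length at most $P$. We prove that the minimax dynamic regret is
$$\sqrt T+\min\big\{T^{2/3}P^{1/3},\ T^{3/4}P^{1/2}M^{-1/4}\big\},$$
up to factors polynomial in the dimension and $\log T$. The lower bound has no logarithmic loss, and it holds even if the $M$ special iterations reveal the entire function. The matching algorithm shows that the two kinds of feedback together can be polynomially better than either alone. We also determine the minimax rate for strongly convex functions.

## 1 Introduction

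In Bandit Convex Optimization (BCO), a player repeatedly submits points from a convex set $\mathcal X\subseteq\mathbb R^d$ and observes only their values under a changing convex function $f_t$. In non-stationary environments, performance is measured by the *dynamic regret*
$$\text{D-Regret}_T=\sum_{t=1}^T\mathrm{loss}_t-\sum_{t=1}^Tf_t(u_t),$$
where $\mathrm{loss}_t$ is the average of $f_t$ over the points submitted at iteration $t$. The difficulty of a comparator sequence is its path-length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$.

Zhao, Wang, Zhang and Zhou (2019) gave a parameter-free algorithm with dynamic regret $O(T^{3/4}(1+P_T)^{1/2})$ under one-point feedback and $O(T^{1/2}(1+P_T)^{1/2})$ under two-point feedback. They also showed that the second rate is optimal. That result could still be improved in its use of feedback. A second evaluation of the *same* function is a strong requirement in a changing environment, and their algorithm needs one at every iteration.

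We therefore allow only $M$ two-point iterations, at times chosen by the player. In fixed dimension, static regret is insensitive to this budget, since it is $\widetilde\Theta(\sqrt T)$ for every $M$. Dynamic regret is not. For $P_T\le P$ and $P\ge1$, existing methods offer two options. Ignoring the budget gives $\widetilde O(T^{2/3}P^{1/3})$ (Liu et al., 2025). Running two-point gradient descent on $M$ random iterations gives $O(T\sqrt{P/M})$.

We show that the better of these options is not optimal. The minimax rate is
$$\Psi=\sqrt T+\min\big\{T^{2/3}P^{1/3},\ T^{3/4}P^{1/2}M^{-1/4}\big\}.\tag{1}$$

**Table 1.** Dynamic regret for a known bound $P\ge1$ in fixed dimension, omitting logarithms.

| Two-point iterations | Upper bound | Lower bound | Reference |
|---|---|---|---|
| $M=0$ | $T^{3/4}P^{1/4}$ | $T^{1/2}P^{1/2}$ | Zhao et al. (2019) |
| $M=0$ | $T^{2/3}P^{1/3}$ | $T^{3/5}P^{2/5}$ | Liu et al. (2025) |
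| $M=T$ | $T^{1/2}P^{1/2}$ | $T^{1/2}P^{1/2}$ | Zhao et al. (2019) |
| every $M$ | $\Psi$ | $\Psi$ | This work |

Our contributions are the following.

- We prove the lower bound (1). Fewer than $T^{1/3}P^{2/3}$ second queries do not improve the rate. For $1\le P=o(T)$, the two-point rate of Zhao et al. requires $\Omega(T)$ of them.
- We attain (1) with an explicit algorithm. For example, let $P=1$ and $M=T^{2/3}$. Either kind of feedback alone forces regret $\Omega(T^{2/3})$, while together they give $\widetilde\Theta(T^{7/12})$.
- We determine the corresponding rate for strongly convex functions.

Section 2 discusses earlier work. Sections 3 and 4 present the lower bound and the algorithm, and Section 5 treats strong convexity. Sections 6 and 7 contain the main proofs, and Section 8 concludes.

## 2 Related Work

### 2.1 Bandit Convex Optimization

Flaxman et al. (2005) obtained $O(T^{3/4})$ static regret with one-point feedback. Bubeck et al. (2017) reached $\widetilde O(\mathrm{poly}(d)\sqrt T)$ with a kernel method. Recent bounds are $\widetilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026) and, for long horizons, $\Omega(d^{4/3}\sqrt T)$ (Rajaraman and Han, 2026). Two-point feedback was introduced by Agarwal et al. (2010), and its optimal rate is $\sqrt{dT}$ (Duchi et al., 2015; Shamir, 2017).

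Limited or costly observations have been studied for finitely many actions. Examples are label-efficient prediction (Cesa-Bianchi et al., 2005), bandits with paid observations (Seldin et al., 2014), and bandits with switching costs and extra observations (Cheng et al., 2023). The last is closest to our question, as it also exhibits a threshold below which extra feedback does not help. We know of no earlier bound for BCO that interpolates between the two feedback models.

### 2.2 Dynamic Regret

With full information, the minimax rate is $\sqrt{T(1+P_T)}$ (Zinkevich, 2003; Zhang et al., 2018). With strong convexity it is $\widetilde O(1+T^{1/3}P_T^{2/3})$ (Baby and Wang, 2022). He et al. (2025) sharpened the two-point bound of Zhao et al. to $O(\sqrt{dT(1+P_T)})$.

For one-point feedback, Liu et al. (2025) proved the bounds in Table 1, using smooth strongly convex functions for the lower bound. At $M=0$, our lower bound is a rescaled form of the blocking argument of Besbes et al. (2015). The new phenomenon lies strictly between the endpoints.

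## 3 Lower Bound

### 3.1 Assumptions

We use the assumptions of Zhao et al. (2019) with normalized constants. Let $\mathbb B$ be the Euclidean unit ball.

**Assumption 1 (Bounded region).** $\mathcal X$ is closed and convex, and $r\mathbb B\subseteq\mathcal X\subseteq\mathbb B$ for some $r>0$.

**Assumption 2 (Bounded Lipschitz functions).** Each $f_t:\mathcal X\to[0,1]$ is convex and $1$-Lipschitz.

The functions and comparators are chosen obliviously, and function values are observed exactly. Throughout, $T\ge2$, $M\in\{0,\dots,T\}$ and $0\le P\le2T$. Expressions with $M=0$ in the denominator equal $+\infty$.

Let $\mathcal R(T,P,M)$ be the minimax expected dynamic regret over comparators with $P_T\le P$, among players that surely use at most $M$ two-point iterations. Define
$$D(\rho)=\sqrt{T(1+P/\rho)},\qquad \rho_0=\max\{T^{-1/2},(P/2T)^{1/3}\}\le1 .$$
The function $D$ is nonincreasing. Since $\rho_0^2T=\max\{1,P/(2\rho_0)\}$, we have
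$$\rho_0T\le D(\rho_0)\le\sqrt3\,\rho_0T.\tag{2}$$

### 3.2 Statement and Consequences

Consider a comparator that jumps between points at distance about $\rho$. A single value becomes less informative as $\rho$ decreases, because the competing points have similar losses. A pair of values reveals a slope, however small $\rho$ is. In our construction, a one-point iteration is worth about $\rho^2$ two-point iterations. The two sources of information balance at $\rho=\sqrt{M/T}$, which produces the fourth root in (1).

**Theorem 1.** *Under Assumptions 1 and 2, every $\rho\in(0,r]$ satisfies $\mathcal R(T,P,M)\ge\Lambda_d(\rho)/750$, where*
$$\Lambda_n(\rho)=\min\Big\{\rho T,\ \ nD(\rho),\ \ T\sqrt{n\rho(\rho+P)/M}\Big\}.$$
*If each two-point iteration reveals the whole function $f_t$, the bound $\Lambda_1(\rho)/750$ still holds. If one-point iterations reveal nothing, the middle term may be deleted from either bound.*

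**Corollary 2.** *We have $\mathcal R(T,P,M)\ge r\Psi/4500$, even if two-point iterations reveal the whole function.*

**Remark 1.** For constant $r$, the last claim of Theorem 1 shows that a player who discards one-point feedback suffers $\Omega(\min\{T,T\sqrt{(1+P)/M}\})$. Together with the case $M=0$, this gives both $\Omega(T^{2/3})$ bounds in the example of Section 1.

## 4 Localized Bandit Gradient Descent

To match the lower bound, we use function values for movements longer than $\rho$ and gradients for shorter ones. We cover the domain by cells of radius about $\rho$ and run one gradient descent expert in each cell. A meta-algorithm tracks the cell containing the comparator. This follows the meta-expert structure of Zhao et al., with experts indexed by location. Combining a coarse net with local gradient steps also appears, under full information, in Gaillard and Gerchinovitz (2015).

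The difficulty is that there are about $\rho^{-d}$ cells, so exploring them separately loses a power of $T$. We construct affine surrogate losses through which one sample supplies both a value and a gradient to a whole group of experts. Only $O(\log T)$ groups are needed.

Set
$$\delta=\frac r{2T},\quad \kappa=500\,d\ln\frac1\delta,\quad J=\lceil\log_2T\rceil,\quad \lambda=\frac1{8\kappa^4},\quad \sigma=2\lambda\kappa,$$
$$q=\frac M{8JT},\quad \rho=\max\{\rho_0,\sqrt q\},\quad \eta=\frac{D(\rho)}{\kappa^4T},\quad \beta=\frac{2\eta}\lambda .$$
Call the budget *large* if $\sqrt q\ge\rho_0$, and *small* otherwise. Let $\mathcal Y=(1-1/T)\mathcal X$, so that $\mathcal Y+2\delta\mathbb B\subseteq\mathcal X$.

**Expert-algorithm.** Take a $\rho$-net $c_1,\dots,c_N\in\mathcal Y$ of $\mathcal Y$, with $N\le(3/\rho)^d$. Expert $i$ stays in the cell $C_i=\mathcal Y\cap(c_i+2\rho\mathbb B)$. It starts at $y_{1,i}=c_i$ and, given a vector $g_{t,i}$, updates
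$$y_{t+1,i}=\mathrm{Proj}_{C_i}\big[y_{t,i}-\eta\rho^2g_{t,i}\big].\tag{3}$$

**Meta-algorithm.** We use fixed share (Herbster and Warmuth, 1998), starting from $p_{1,i}=1/N$. Given numbers $m_{t,i}$, it updates
$$m_t=-\frac1\eta\ln\sum_ip_{t,i}e^{-\eta m_{t,i}},\qquad p_{t+1,i}=\Big(1-\frac1T\Big)p_{t,i}\,e^{-\eta(m_{t,i}-m_t)}+\frac1{NT}.\tag{4}$$

**Groups.** Fix an iteration and drop the index $t$. For a nonempty set $A$ of experts, let $p(A)=\sum_{i\in A}p_i$ and
$$\mu_A=\sum_{i\in A}\frac{p_i}{p(A)}y_i,\qquad \Sigma_A=\delta^2I+\sum_{i\in A}\frac{p_i}{p(A)}(y_i-\mu_A)(y_i-\mu_A)^\top .$$
Put $z_i=\Sigma_A^{-1/2}(y_i-\mu_A)$, and call $A$ *regular* if $\|z_i\|^2\le\kappa$ for every $i\in A$. The next lemma is a form of outlier removal (Dunagan and Vempala, 2004).

**Lemma 1.** *There are at most $J$ disjoint regular groups whose total weight is at least $1-1/T$.*

For an expert $i$ in a regular group, let $R_i$ be the density of $\mathcal N(\lambda z_i/\sigma,(1-\lambda)^2I)$ with respect to $\mathcal N(0,I)$.

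---

**Algorithm 1: Localized Bandit Gradient Descent (LBGD), iteration $t$**

1. Form the groups $A_j$ of Lemma 1, with weights $w_j=p_t(A_j)$. Select $A=A_j$ with probability $w_j$. With the remaining probability, submit $0$, set all $a_{t,i}$ and $g_{t,i}$ to zero, and go to step 5.
2. Draw $Z\sim\mathcal N(0,I)$ and put $X=\mu_A+\sigma\Sigma_A^{1/2}Z$. Let $G$ be the event $\|Z\|^2\le\kappa$. Put $\widetilde X=X$ on $G$, and $\widetilde X=\mu_A$ otherwise.
3. Let $q_j=\min\{1,q/w_j\}$ for a large budget and $q_j=0$ for a small one. Independently draw $B\sim\mathrm{Bernoulli}(q_j)$, a uniform point $\omega\in\mathbb B$, and a uniform unit vector $s$. Submit $\widetilde X+\delta\omega$. If $B=1$, also submit $\widetilde X+\delta s$ and form
$$\widetilde g_t=\frac d\delta\big(f_t(\widetilde X+\delta s)-f_t(\widetilde X+\delta\omega)\big)s.\tag{5}$$
4. On $G$, for $i\in A_j$, set
$$a_{t,i}=\frac{R_i(Z)-1+\lambda}{\lambda(w_j+\beta)}f_t(\widetilde X+\delta\omega),\qquad g_{t,i}=\frac{R_i(Z)}{(w_j+\beta)q_j}\,\widetilde g_t\ \ \text{ if }B=1.$$
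In all other cases these quantities are zero.
5. Apply (3) and (4) with $m_{t,i}=a_{t,i}-\frac12\eta\rho^2\|g_{t,i}\|^2$.

If step 3 ever calls for an $(M+1)$-th second query, submit the single point $0$ from then on.

---

The *surrogate loss* of expert $i$ is
$$\ell_{t,i}(u)=a_{t,i}+\langle g_{t,i},u-y_{t,i}\rangle .$$
Its constant term uses the kernel of Bubeck et al. (2017), in the Gaussian form of Lattimore and György (2023). We observe that the same likelihood ratio also transports gradients. The shift $\beta$ is implicit exploration (Kocák et al., 2014). The bonus in step 5, in the spirit of corralling (Agarwal et al., 2017), pays for each expert's gradient variance. As a result, only the weighted average of these variances enters the regret.

Let $\widehat f_t$ be the $\delta$-smoothing of $f_t$ defined in Appendix A, and let $\mathbb E_t$ condition on the past.

**Proposition 1.** *Without its final stopping rule, LBGD submits feasible points and has the following properties.*

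1. *For $u\in C_i$, $\mathbb E_t\ell_{t,i}(u)\le\widehat f_t(u)+1/T$, with an additional $4\rho$ if the budget is small.*
2. *$\mathbb E_t\,\mathrm{loss}_t\le\mathbb E_t\sum_ip_{t,i}a_{t,i}+J\beta+4/T$.*
3. *Always $\eta|a_{t,i}|\le1$ and $\eta\rho\|g_{t,i}\|\le1$. Moreover,*
$$\mathbb E_t\sum_ip_{t,i}\big(2a_{t,i}^2+\rho^2\|g_{t,i}\|^2\big)\le8J/\lambda^2+72d^2 .$$

**Theorem 3.** *Under Assumptions 1 and 2, LBGD uses at most $M$ two-point iterations. For every comparator sequence with $P_T\le P$,*
$$\mathbb E[\text{D-Regret}_T]\le4\kappa^5(8J)^{1/4}\,\Psi=O\big(d^5\log^6(T/r)\,\Psi\big).$$

**Remark 2.** For fixed $d$ and $r$, Corollary 2 and Theorem 3 give $\mathcal R(T,P,M)=\widetilde\Theta(\Psi)$ for all $P$ and $M$. The purpose of LBGD is to show that the lower bound is tight. Unlike the algorithm of Zhao et al., it takes $P$ as input, and its running time is polynomial in $T$ only for fixed $d$.

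## 5 Extension to Strongly Convex Functions

Zhao et al. raise strong convexity as a direction for improving their bounds. Its effect depends on the budget. Let $\mathcal R_{\rm sc}$ be the minimax dynamic regret when every $f_t$ is also $\frac12$-strongly convex, and let
$$\Psi_{\rm sc}=\min\big\{\Psi,\ T/M+T(P/M)^{2/3}\big\}.$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that*
$$c\,r\,\Psi_{\rm sc}\le\mathcal R_{\rm sc}(T,P,M)\le Cd^5\log^6(T/r)\,\Psi_{\rm sc}.$$

The proof is in Appendix B. For $P=1$ there are three regimes:

- $T^{2/3}$ for $M\le T^{1/3}$;
- $T^{3/4}M^{-1/4}$ for $T^{1/3}\le M\le T^{3/5}$;
- $TM^{-2/3}$ for $M\ge T^{3/5}$.

Strong convexity improves the rate only in the last regime.

## 6 Analysis of the Lower Bound

### 6.1 Proof of Theorem 1

We use Assouad's method. The functions are flat on average near the origin, up to a hidden slope, and carry noise in both their height and their slope.

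**Construction.** Take $n=d$, or $n=1$ if whole functions are revealed. Let
$$S=\min\{T,\ 1+\lfloor P/(2\rho)\rfloor\},\qquad H=\lfloor T/S\rfloor,$$
so that $SH\ge T/2$. Divide the first $SH$ iterations into $S$ blocks of length $H$. Afterwards, let $f_t\equiv1/2$ and keep the comparator fixed.

Put $a=\rho/\sqrt n$, and for $k\le n$ define
$$\phi_k(x)=\frac{\max\{-a,\min\{a,x_k\}\}}{\sqrt n},\qquad h(x)=\frac1{\sqrt n}\sum_{k\le n}(|x_k|-a)_+ .$$
Draw independent uniform vectors $\theta_1,\dots,\theta_S\in\{\pm1\}^n$. Independently, draw all coordinates of $(b_t,\xi_t)\in\mathbb R^{1+n}$ from the density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. For $t$ in block $j$ and a parameter $\gamma\le\frac12$, set
$$f_t(x)=\frac12+\frac13\Big(h(x)+b_t+\langle\xi_t-\gamma\theta_j,\phi(x)\rangle\Big),\qquad u_t=(a\theta_j,0).$$

The function is separable. In coordinate $k$, its successive slopes are $-1$, $\xi_{t,k}-\gamma\theta_{jk}$ and $1$, each divided by $3\sqrt n$. Hence it is convex and $\frac13$-Lipschitz. Since $f_t(0)\in[\frac13,\frac23]$, it maps $\mathbb B$ into $[0,1]$. Also $\|u_t\|=\rho\le r$ and $P_T\le2\rho(S-1)\le P$.

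This random instance is independent of the player. It therefore suffices to bound the expected regret of each deterministic player.

**From information to regret.** Let $I_{jk}$ be the mutual information between $\theta_{jk}$ and the full history, conditional on all other signs. Let $\bar I=\frac1{nS}\sum_{j,k}I_{jk}$.

The signs are independent, so $I_{jk}$ also bounds the unconditional information between $\theta_{jk}$ and any part of the history. Pinsker's inequality then gives $\mathbb E\big|\mathbb E[\theta_{jk}\mid\text{past}]\big|\le\sqrt{2I_{jk}}$.

A point $x$ submitted in block $j$ is independent of the current noise. We have $h\ge0=h(u_t)$, $\langle\theta_j,\phi(u_t)\rangle=\rho$ and $|\phi_k|\le\rho/n$. Thus
$$\mathbb E[f_t(x)-f_t(u_t)]\ge\frac{\gamma\rho}3\Big(1-\frac1n\sum_k\sqrt{2I_{jk}}\Big).$$
Summing and applying Jensen's inequality,
$$\mathbb E[\text{D-Regret}_T]\ge\frac{\gamma\rho SH}3\Big(1-\sqrt{2\bar I}\Big).\tag{6}$$

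**Information per iteration.** Expand $I_{jk}$ by the chain rule. Only iterations in block $j$ contribute. Condition on the past and on all other signs. Changing $\theta_{jk}$ from $+1$ to $-1$ has the same effect on the observation as shifting $(b_t,\xi_t)$ by the following vector $v_k$.

- At a single point $x$, take $v_k=(2\gamma\phi_k(x),0)$. Then $\sum_k\|v_k\|^2\le4\gamma^2\rho^2/n$.
- At two points $x,x'$, take $v_k=(0,2\gamma\Pi e_k)$, where $\Pi$ is the orthogonal projection onto the span of $\phi(x)$ and $\phi(x')$. Then $\sum_k\|v_k\|^2=4\gamma^2\,\mathrm{rank}\,\Pi\le8\gamma^2$.
- If the whole function is revealed and $n=1$, take $v_1=(0,2\gamma)$. The preceding bound still holds.

By Lemma 3 in Appendix A, each chain-rule term is at most $\pi^2\mathbb E\|v_k\|^2$. There are at most $M$ iterations of the last two kinds, so
$$\bar I\le\frac{8\pi^2\gamma^2(T\rho^2/n+M)}{nS}.$$

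**Choice of $\gamma$.** Take
$$\gamma=\min\Big\{\frac12,\ \frac1{8\pi}\sqrt{\frac{nS}{T\rho^2/n+M}}\Big\}.$$
Then $\bar I\le1/8$, and (6) is at least $\gamma\rho T/12$.

If $S=T$, then $\gamma\ge1/(8\pi\sqrt2)$. Otherwise $S\ge(1+P/\rho)/3$, and we bound the denominator by twice its larger term. In both cases $\gamma\rho T\ge\Lambda_n(\rho)/(8\pi\sqrt6)$. Since $96\pi\sqrt6<750$, the first two claims follow.

If one-point iterations reveal nothing, the term $T\rho^2/n$ disappears, and with it the middle term of $\Lambda_n$. ∎

### 6.2 Proof of Corollary 2

Let $\rho_*=\max\{\rho_0,\sqrt{M/T}\}\le1$. The third term of $\Lambda_1(\rho)$ equals $D(\rho)\,\rho\sqrt{T/M}$. Together with (2), this gives $\Lambda_1(\rho_*)\ge D(\rho_*)/\sqrt3$.

We always have $D\ge\sqrt T$ and $D(\rho_0)\ge2^{-1/3}T^{2/3}P^{1/3}$. For $M\ge1$, we also have $D(\sqrt{M/T})\ge T^{3/4}P^{1/2}M^{-1/4}$. Hence $\Psi\le3D(\rho_*)$, and
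$$\Lambda_1(\rho_*)\ge\Psi/6.\tag{7}$$
Inspecting the three terms shows that
$$\Lambda_1(\alpha\rho)\ge\alpha\Lambda_1(\rho)\qquad(0<\alpha\le1).\tag{8}$$
Apply Theorem 1 with $\rho=r\rho_*$. ∎

## 7 Analysis of LBGD Algorithm

We first construct the groups. We then show that one sample serves every expert in a group, and finally combine the meta-regret and the expert-regret.

### 7.1 Proof of Lemma 1

It suffices to find, in any nonempty set $A^0$, a regular subset carrying at least half its weight. Removing such a subset at most $J$ times leaves weight at most $2^{-J}\le1/T$.

Start with $A=A^0$. While $A$ is not regular, delete an expert with $\|z_i\|^2>\kappa$ and recompute the mean and covariance. Singletons are regular, so the process ends at a nonempty regular set.

Consider one deletion, and put $w=p_i/p(A)<1$. A second-moment matrix is smallest when taken about the mean, so
$$(1-w)\Sigma_{A\setminus\{i\}}\preceq\Sigma_A-w(y_i-\mu_A)(y_i-\mu_A)^\top .$$
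Take determinants and use $1-w\|z_i\|^2\le1-\kappa w\le(1-w)^\kappa$. This gives
$$\det\Sigma_{A\setminus\{i\}}\le(1-w)^{\kappa-d}\det\Sigma_A .$$
Thus $\det\Sigma_A/p(A)^{\kappa-d}$ never increases. Since $\delta^2I\preceq\Sigma_A\preceq2I$, the final set satisfies
$$\big(p(A^0)/p(A)\big)^{\kappa-d}\le(2/\delta^2)^d\le2^{\kappa-d}.\qquad∎$$

### 7.2 Proof of Proposition 1

Fix an iteration and a regular group $A$. Drop their indices and write $\bar p_i=p_i/p(A)$. For $i\in A$ and $u\in\mathcal Y$, define
$$L_i(u)=\frac{R_i(Z)-1+\lambda}\lambda\widehat f(X)+R_i(Z)\langle\nabla\widehat f(X),u-y_i\rangle,\qquad\bar\ell_i(u)=\mathbb E[\mathbf 1_GL_i(u)].$$

**Lemma 2.**

- *(a) $\widetilde X\in\mathcal Y+\delta\mathbb B$, and $R_i(Z)\le e$ on $G$.*
- *(b) $\bar\ell_i(u)\le\widehat f(u)+1/T$.*
- *(c) $\mathbb E\widehat f(\widetilde X)\le\sum_{i\in A}\bar p_i\bar\ell_i(y_i)+2/T$.*

*Proof.* **(a)** Let $\tau=\sigma\sqrt{(2-\lambda)/\lambda}$, so that $\sigma\le\tau\le1/\kappa$. For $0\le\alpha\le\tau$ and $\|z\|^2\le\kappa$, consider the weights
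$$\bar p_i\big(1+\alpha\langle z_i,z\rangle\big),\qquad i\in A.\tag{9}$$
They are nonnegative by regularity, and they sum to one because $\sum_i\bar p_iz_i=0$. The corresponding average of the $y_i$ is $\mu+\alpha(\Sigma-\delta^2I)\Sigma^{-1/2}z$. Its distance from $\mu+\alpha\Sigma^{1/2}z$ is at most $\alpha\delta\sqrt\kappa\le\delta$. Taking $\alpha=\sigma$ proves the first claim.

Put $\nu=\lambda z_i/\sigma=z_i/(2\kappa)$. The second claim follows from
$$\ln R_i(z)=-d\ln(1-\lambda)+\frac{\|z\|^2}2-\frac{\|z-\nu\|^2}{2(1-\lambda)^2}\le2d\lambda+\langle z,\nu\rangle\le\frac12+\frac{\|z\|}{2\sqrt\kappa}.\tag{10}$$

**Truncation.** On $G^c$ we have $\|Z\|\ge8$, and hence $\|Z\|\le\|Z\|^2/4-\kappa/8$. Therefore
$$\mathbb E\big[\mathbf 1_{G^c}e^{\|Z\|}\big]\le2^{d/2}e^{-\kappa/8}\le\lambda/T.\tag{11}$$
The last step uses $e^{-\kappa/16}\le\lambda$ and $2^{d/2}e^{-\kappa/16}\le1/T$.

We have $0\le\widehat f(X)\le1+\|Z\|$ and $\|u-y_i\|\le2$. By (10), on $G^c$,
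$$|L_i(u)|\le\lambda^{-1}(1+R_i(Z))(3+\|Z\|)\le\lambda^{-1}e^{\|Z\|}.$$
Consequently,
$$|\bar\ell_i(u)-\mathbb EL_i(u)|\le1/T.\tag{12}$$

**(b)** Weighting by $R_i(Z)$ changes the law of $X$ into that of $X_i=(1-\lambda)X+\lambda y_i$. Thus
$$\lambda\,\mathbb EL_i(u)=\mathbb E\big[\widehat f(X_i)+\langle\nabla\widehat f(X_i),\lambda(u-y_i)\rangle\big]-(1-\lambda)\mathbb E\widehat f(X).\tag{13}$$
By convexity, the bracket is at most
$$\widehat f((1-\lambda)X+\lambda u)\le(1-\lambda)\widehat f(X)+\lambda\widehat f(u).$$
So $\mathbb EL_i(u)\le\widehat f(u)$, and (12) proves (b).

**(c)** The function $F(y)=\mathbb E\widehat f((1-\lambda)X+\lambda y)$ is convex and $\lambda$-Lipschitz. Put $\bar F=\sum_i\bar p_iF(y_i)$.

Let $W=\mu+\tau\Sigma^{1/2}Z'$, where $Z'$ is an independent standard Gaussian. By the choice of $\tau$, the vector $(1-\lambda)X+\lambda W$ has the law of $X$. Hence $\mathbb E\widehat f(X)=\mathbb EF(W)$.

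If $\|Z'\|^2\le\kappa$, Jensen's inequality with the weights (9) gives
$$F(W)\le\bar F+\tau\sum_i\bar p_i\langle z_i,Z'\rangle F(y_i)+\lambda\delta .$$
The middle term integrates to zero over this symmetric event. On the complementary event, $F(W)\le F(\mu)+\lambda\|Z'\|\le\bar F+\lambda\|Z'\|$. Using (11),
$$\mathbb E\widehat f(X)\le\bar F+\lambda\delta+\lambda^2/T\le\bar F+\lambda/T .$$
Averaging (13) at $u=y_i$ now yields
$$\sum_i\bar p_i\,\mathbb EL_i(y_i)=\frac{\bar F-(1-\lambda)\mathbb E\widehat f(X)}\lambda\ge\mathbb E\widehat f(X)-\frac1T .$$
Finally, $\mathbb E[X\mid G^c]=\mu$, so $\mathbb E\widehat f(\widetilde X)\le\mathbb E\widehat f(X)$ by Jensen's inequality. Applying (12) proves (c). ∎

We now prove the proposition. Feasibility follows from Lemma 2(a).

**Property 1.** For a large budget and $i\in A_j$, the estimator identities in Appendix A give
$$\mathbb E_t\ell_{t,i}(u)=\frac{w_j}{w_j+\beta}\,\bar\ell_i(u).\tag{14}$$
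Since $\widehat f_t\ge0$, Lemma 2(b) gives the claim. Experts outside the groups have $\ell_{t,i}=0$, so the claim holds for them too.

For a small budget, (14) still holds at $u=y_{t,i}$. The surrogate is then constant, and $\widehat f_t$ varies by at most $4\rho$ on $C_i$.

**Property 2.** When a group is selected, $\mathrm{loss}_t\le\widehat f_t(\widetilde X)+\delta$ and $\widehat f_t(\widetilde X)\le1$. Also $w_j\le w_j^2/(w_j+\beta)+\beta$. By Lemma 2(c) and (14),
$$w_j\,\mathbb E_t[\widehat f_t(\widetilde X)\mid A=A_j]\le\sum_{i\in A_j}p_{t,i}\,\mathbb E_ta_{t,i}+\frac{2w_j}T+\beta .$$
Sum over $j$. Add $\delta\le1/T$, and add at most $1/T$ for the event that no group is selected.

**Property 3.** We have $\|\widetilde g_t\|\le2d$, and $R_i\le e$ on $G$. So for $i\in A_j$,
$$|a_{t,i}|\le\frac2{\lambda(w_j+\beta)}\le\frac1\eta .$$
This quantity is nonzero with probability at most $w_j$. Hence $\mathbb E_t\sum_ip_{t,i}a_{t,i}^2\le4J/\lambda^2$.

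For a small budget all $g_{t,i}$ vanish. For a large budget, $\rho^2=q$ and
$$\|g_{t,i}\|\le\frac{6d}{(w_j+\beta)q_j}\le\frac{6d}{\min\{\beta,q\}} .$$
Now $6d\eta\rho/\beta=3d\lambda\rho\le1$, and (2) gives $6d\eta\rho/q\le6\sqrt3\,d/\kappa^4\le1$. Thus $\eta\rho\|g_{t,i}\|\le1$.

The vector $g_{t,i}$ is nonzero with probability at most $w_jq_j$. Therefore
$$\rho^2\,\mathbb E_t\sum_ip_{t,i}\|g_{t,i}\|^2\le36d^2q\sum_j\frac1{q_j}\le36d^2q\sum_j\Big(1+\frac{w_j}q\Big)\le72d^2 .\qquad∎$$

### 7.3 Proof of Theorem 3

First ignore the stopping rule. Write $-\eta m_{t,i}=-\eta a_{t,i}+b$, where $b=\frac12\eta^2\rho^2\|g_{t,i}\|^2\le\frac12$. Since $e^x\le1+x+x^2$ for $x\le3/2$,
$$e^{-\eta m_{t,i}}\le1-\eta a_{t,i}+2\eta^2a_{t,i}^2+2b .$$
Average over $i$ and use $\ln(1+x)\le x$ to obtain
$$\sum_ip_{t,i}a_{t,i}\le m_t+\eta\sum_ip_{t,i}\big(2a_{t,i}^2+\rho^2\|g_{t,i}\|^2\big).\tag{15}$$

Apply Lemma 4 in Appendix A to $v_t=(1-1/T)u_t$. The bonus in $m_{t,i}$ cancels the squared gradient in that lemma, leaving
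$$\sum_tm_t\le\sum_t\ell_{t,i_t}(v_t)+\frac{\kappa(1+P/\rho)}\eta .\tag{16}$$
The indices $i_t$ are deterministic, so Property 1 applies. Also $\widehat f_t(v_t)\le f_t(u_t)+2/T$. For a small budget, (2) gives $4\rho T\le4D(\rho)$.

Combining (15), (16) and Proposition 1,
$$\mathbb E[\text{D-Regret}_T]\le\frac{\kappa(1+P/\rho)}\eta+\eta T\Big(\frac{8J}{\lambda^2}+72d^2+\frac{2J}\lambda\Big)+4D(\rho)+7 .$$
The parenthesis is at most $600J\kappa^8\le2\kappa^9$. By the choice of $\eta$, the right side is at most $(3\kappa^5+4)D(\rho)+7$.

The stopping rule matters only for a large budget, in which case $M=8JqT\ge8J\ge\ln T$. Given the past, each iteration asks for a second query with probability at most $Jq=M/(8T)$. So the probability of $M$ or more requests is at most
$$\binom TM\Big(\frac M{8T}\Big)^M\le(e/8)^M\le1/T.\tag{17}$$
Stopping therefore adds at most $1$ to the expected regret, and the total is at most $4\kappa^5D(\rho)$.

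Finally, $\rho\ge(P/2T)^{1/3}$ and $\rho\ge\sqrt q$ imply
$$D(\rho)\le\sqrt T+\sqrt{TP/\rho}\le(8J)^{1/4}\Psi.\qquad∎$$

## 8 Conclusion and Future Work

We determined the minimax dynamic regret of BCO for every budget of two-point iterations, up to factors polynomial in $d$ and $\log T$. For $P\ge1$ and budgets above $T^{1/3}P^{2/3}$, the loss relative to full two-point feedback is a factor $(T/M)^{1/4}$. Using only the two-point iterations would lose $(T/M)^{1/2}$.

The dependence on the dimension is not tight, and we do not have an algorithm that runs in time polynomial in $d$. It also remains open whether (1) is attainable without knowing $P$. The method of Zhang (2026) for an unknown number of switches may be a starting point.

## References

- A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
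- D. Baby, Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.
- D. Cheng, X. Zhou, B. Ji. Understanding the role of feedback in online learning with switching costs. arXiv:2306.09588, 2023.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
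- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
- P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
- C. He, B. Jiang, S. Zhang. Non-stationary bandit convex optimization: a near-optimal algorithm with two-point feedback. arXiv:2508.04654, 2025.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NIPS, 2014.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
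- Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- P. Zhao, G. Wang, L. Zhang, Z.-H. Zhou. Bandit convex optimization in non-stationary environments. arXiv:1907.12340, 2019.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A Preliminaries

### A.1 Smoothing

Extend $f_t$ to $\mathbb R^d$ by $x\mapsto\min_{y\in\mathcal X}\{f_t(y)+\|x-y\|\}$. Define $\widehat f_t(x)=\mathbb Ef_t(x+\delta\omega)$, with $\omega$ uniform in $\mathbb B$.

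The function $\widehat f_t$ is convex, nonnegative, differentiable and $1$-Lipschitz. It satisfies $f_t\le\widehat f_t\le f_t+\delta$, and $\widehat f_t\le1$ on $\mathcal Y+\delta\mathbb B$.

Flaxman et al. (2005, Lemma 2.1) show that $\nabla\widehat f_t(x)=\frac d\delta\mathbb E[f_t(x+\delta s)s]$ for a uniform unit vector $s$. Since $s$ has mean zero and is independent of $\omega$, the quantities in (5) satisfy
$$\mathbb E[f_t(\widetilde X+\delta\omega)\mid\widetilde X]=\widehat f_t(\widetilde X),\qquad\mathbb E[\widetilde g_t\mid\widetilde X]=\nabla\widehat f_t(\widetilde X),\qquad\|\widetilde g_t\|\le2d .$$

### A.2 Information in a Shift

**Lemma 3.** *Let $\zeta$ have independent coordinates with density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. Let $\epsilon\in\{0,1\}$ be independent of $\zeta$, with any distribution. For a fixed vector $v$, every function $O$ of $\zeta+\epsilon v$ satisfies $I(\epsilon;O)\le\pi^2\|v\|^2$.*

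*Proof.* By data processing, take $O=\zeta+\epsilon v$. Let $p_0,p_1$ be its conditional densities. We may assume $w=\Pr(\epsilon=1)\in(0,1)$. Put $p=(1-w)p_0+wp_1$.

Cauchy–Schwarz gives $(\sqrt{p_0}+\sqrt{p_1})^2\le p/(w(1-w))$. Bounding KL divergence by $\chi^2$ divergence,
$$I(\epsilon;O)\le w(1-w)\int\frac{(p_0-p_1)^2}p\le\int(\sqrt{p_0}-\sqrt{p_1})^2 .$$
The function $\psi=\sqrt{p_0}$ is Lipschitz, and direct integration gives $\int\nabla\psi\nabla\psi^\top=\pi^2I$. The last integral above is therefore
$$\|\psi-\psi(\cdot-v)\|_{L^2}^2\le\|\langle v,\nabla\psi\rangle\|_{L^2}^2=\pi^2\|v\|^2.\qquad∎$$

### A.3 Tracking with Localized Experts

**Lemma 4.** *Let $T^{-1/2}\le\rho\le1$ and $\eta>0$. Run (3) and (4) with arbitrary $g_{t,i}$ and $m_{t,i}$. For every $v_1,\dots,v_T\in\mathcal Y$ of path-length at most $P$, there are indices $i_t$, depending only on this sequence and the cells, such that $v_t\in C_{i_t}$ and*
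$$\sum_tm_t\le\sum_t\Big(m_{t,i_t}+\langle g_{t,i_t},v_t-y_{t,i_t}\rangle+\frac{\eta\rho^2}2\|g_{t,i_t}\|^2\Big)+\frac{\kappa(1+P/\rho)}\eta .$$

*Proof.* Choose a center within $\rho$ of $v_1$. Keep its index until the sequence leaves that cell, and then choose again. Each change requires movement greater than $\rho$, so there are $K\le1+P/\rho$ segments.

*Meta-regret.* By (4), $\eta(m_t-m_{t,i})\le\ln(p_{t+1,i}/p_{t,i})+2/T$. All weights lie in $[1/(NT),1]$. Telescoping on each segment gives
$$\sum_t(m_t-m_{t,i_t})\le\frac{K\ln(NT)+2}\eta .$$

*Expert-regret.* For $v_t\in C_i$, the projection inequality gives
$$\langle g_{t,i},y_{t,i}-v_t\rangle-\frac{\eta\rho^2}2\|g_{t,i}\|^2\le\frac{\|y_{t,i}-v_t\|^2-\|y_{t+1,i}-v_t\|^2}{2\eta\rho^2}.$$
Cells have diameter at most $4\rho$. On a segment with path-length $P'$, the numerators therefore sum to at most $16\rho^2+8\rho P'$. Over all segments, the right sides sum to at most $12(1+P/\rho)/\eta$.

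Add the two bounds and use $\ln(NT)+14\le\kappa$. ∎

## Appendix B Proof of Theorem 4

Let $\rho_1=\max\{M^{-1/2},(P/M)^{1/3}\}$. Then
$$\rho_1^2T\le T/M+T(P/M)^{2/3}\le2\rho_1^2T .$$

**Lower bound.** In Section 6.1, take $n=1$ and replace $f_t$ by $\frac12f_t+\frac14\|x\|^2$. These functions satisfy Assumption 2, are $\frac12$-strongly convex, and give equivalent feedback. The comparators have norm $\rho$, so
$$\mathcal R_{\rm sc}\ge\Lambda_1(\rho)/1500-\rho^2T/4\qquad(0<\rho\le r).\tag{18}$$

Let $\bar\rho=\min\{\rho_*,\rho_1\}\le1$. We claim that each term of $\Lambda_1(\bar\rho)$ is at least $\bar\rho^2T$.

- For the first term, use $\bar\rho\le1$.
- For the third term, $\bar\rho\le\rho_1$ implies $M\bar\rho^3\le\bar\rho+P$.
- For the middle term, if $\bar\rho\le\rho_0$, it dominates the first by (2). Otherwise $\bar\rho\le\sqrt{M/T}$, and it dominates the third.

Take $\rho=\alpha\bar\rho$ with $\alpha=r/750$. By (8) and (18), $\mathcal R_{\rm sc}\ge\alpha\Lambda_1(\bar\rho)/3000$. If $\bar\rho=\rho_*$, use (7). If $\bar\rho=\rho_1$, use the claim. Both cases give $\Lambda_1(\bar\rho)\ge\Psi_{\rm sc}/6$.

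**Upper bound.** In view of Theorem 3, it suffices to attain $O(d^2\kappa\rho_1^2T)$. This bound is trivial if $\rho_1>1$ or $M<\ln T$, so assume neither holds.

Use (3) and (4) with $\rho=\rho_1$ and $\eta=1/(18d^2)$. Let $y_t=\sum_ip_{t,i}y_{t,i}$, and draw $B_t\sim\mathrm{Bernoulli}(M/(8T))$. If $B_t=0$, submit $y_t$ and set $h_t=0$. Otherwise form (5) with $\widetilde X=y_t$ and set
$$h_t(y)=\langle\widetilde g_t,y-y_t\rangle+\tfrac14\|y-y_t\|^2 .$$
Feed $m_{t,i}=h_t(y_{t,i})$ and $g_{t,i}=\nabla h_t(y_{t,i})$ to the updates, and use the same stopping rule as before. We first analyze the algorithm without that rule.

When $B_t=1$, we have $\|\nabla h_t\|\le3d$ on $\mathcal Y$ and $\nabla^2h_t=I/2\succeq\eta\nabla h_t\nabla h_t^\top$. So $e^{-\eta h_t}$ is concave on $\mathcal Y$, and $m_t\ge h_t(y_t)=0$. When $B_t=0$, we have $m_t=0$. With $v_t=(1-1/T)u_t$, Lemma 4 and convexity give
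$$0\le\sum_th_t(v_t)+\frac{\rho^2}4\sum_tB_t+18d^2\kappa(1+P/\rho).$$

The function $\widehat f_t$ is $\frac12$-strongly convex on $\mathcal Y$, so
$$\mathbb E_th_t(v_t)\le\frac M{8T}\big(\widehat f_t(v_t)-\widehat f_t(y_t)\big).$$
Since $1+P/\rho\le2M\rho^2$, it follows that
$$\mathbb E\sum_t\big(\widehat f_t(y_t)-\widehat f_t(v_t)\big)\le\Big(\frac14+288d^2\kappa\Big)\rho^2T .$$
Smoothing and shrinking add $O(1)$, and by (17) so does the stopping rule. These terms are absorbed because $\rho_1^2T\ge1$. ∎
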